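\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\App}{\mathrm{App}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Reversibility and the Statistical Efficiency of\\ Operator-Informed Diffusion Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

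\begin{document}
\maketitle

\begin{abstract}
Operator-informed score matching (OISM) fits the score of a diffusion model by least squares over a fixed finite-dimensional space, separately at every time. With Hermite polynomials under Ornstein--Uhlenbeck flow, its asymptotic variance can grow exponentially with the degree. We show that this instability does not reach the generated distribution. For every reversible forward diffusion, every $D$-dimensional approximation space, and every data distribution, the unregularized OISM sampler satisfies an oracle inequality in squared Hellinger distance. Its estimation term is $D/n$, up to logarithms of the sample size $n$, the range of diffusion times, and the on-diagonal heat kernel. No condition on products of features is needed, but reversibility cannot be dropped, even when $D=1$. We deduce that Hermite OISM attains the minimax density-estimation rate $n^{-2s/(2s+d)}$, up to logarithms, for every integer smoothness $s$ and dimension $d$. At the degree used, every polynomial score has worst-case integrated squared $L^2$ error at least the square root of this rate. The proof rests on a multiplicative approximation of the heat kernel, as a function of time, by squared polynomials of logarithmic degree.
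\end{abstract}

\section{Introduction and Background}

A score-based generative model runs a diffusion $(X_t)_{t\geq0}$ forward from an unknown law $\rho_0$. It estimates the score of $X_t\sim\rho_t$ from $n$ independent observations and inserts the estimate into the time-reversed dynamics. Operator-informed score matching (OISM), due to Shen et~al.\ \cite{shen}, is an especially explicit version of this procedure. One fixes a finite-dimensional space $\cF$ of vector fields. At each time separately, one minimizes the denoising score-matching loss \cite{vincent} over $\cF$, with the forward noise averaged exactly. For the usual eigenfunction spaces, each fit is a linear system whose coefficients are empirical moments.

Miyatake \cite{miyatake} found that the two canonical instances behave very differently. For heat flow on the torus with Fourier modes, OISM has variance proportional to $\dim\cF$ and yields a minimax density estimator. For Ornstein--Uhlenbeck (OU) flow with Hermite polynomials of degree at most $N$, the asymptotic variance at time $t$ is at least
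\[
 \exp\bigl((\log4-4t)N-o(N)\bigr)
\]
along a subsequence of degrees. This holds for every non-Gaussian law on $\R$ comparable to the standard Gaussian, and a local minimax bound shows that no estimator of the projected score avoids it. The cause is the growth of the coefficients in products of Hermite polynomials.

That work suggests that only degrees of order $\log n$ may be usable, with logarithmic rates of convergence. It asks what happens when $N$ grows with $n$, and which conditions on a generator and its eigenfunctions keep the estimation error under control.

These variance bounds measure the score in $L^2(\rho_t)$, the norm that Girsanov's theorem converts into a sampling guarantee \cite{chen}. What a generative model delivers, however, is the law $\widehat\rho$ of its output. We answer both questions for the squared Hellinger error $H^2$ of $\widehat\rho$, and the answers differ from those suggested by the variance.

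\subsection*{Main results}

The sampler starts from the invariant law $\pi$ at time $T$ and stops at time $\delta>0$.

\medskip
\noindent\textbf{Informal Theorem 1 (Stability of the sampler).}
For every reversible diffusion, every $D$-dimensional space $\cF$ of smooth vector fields in $L^2(\pi)$, and every $\rho_0$,
\[
 \E H^2(\rho_\delta,\widehat\rho)\lesssim
 \text{approximation error}+H^2(\rho_T,\pi)+\frac Dn,
\]
up to logarithms of $n$, $T/\delta$, and the on-diagonal heat kernel over the region visited by the process. Without reversibility, the statement fails for $D=1$.

\medskip
\noindent\textbf{Informal Theorem 2 (Near-minimax sampling under OU flow).}
Suppose that the density of $\rho_0$ relative to the standard Gaussian on $\R^d$ is bounded above and below and has smoothness $s$. Hermite OISM of degree $N$ satisfies
\[
 \E H^2(\rho_0,\widehat\rho)\lesssim
 \Bigl(\frac{\log n}{N^2}\Bigr)^s+\frac{N^d\log^4n}{n}.
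\]
The choice $N\asymp n^{1/(2s+d)}$ gives the minimax rate up to logarithms.

\paragraph{Stability of the sampler: remarks and related work.}
The oracle inequalities for denoising score matching in \cite{oko,stephanovitch,yakovlev} control the $L^2$ risk. For this purpose they constrain or clip the score class and bound its covering numbers. The work closest in spirit to ours is that of Gupta et~al.\ \cite{gupta}, who showed that score matching can fail in $L^2$ and still sample well, because rare paths may be discarded. We use this idea. They treat bounded-weight networks under OU flow and take a union bound over time steps, obtaining a sample size of order $\varepsilon^{-5}$ for total variation error $\varepsilon$. For linear classes, our bound has the optimal order $\varepsilon^{-2}$ up to logarithms.

Our proof also adapts the coherence-reducing reweighting of Cohen et~al.\ \cite{cohen}. In ordinary regression, the counterpart of our theorem is the distribution-free bound for truncated least squares \cite[Theorem~11.3]{gyorfi}. Three points distinguish the present setting.
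\begin{itemize}
\item \textbf{Products of features do not enter the estimation term.} The features need not be eigenfunctions, be bounded, or have fourth moments. The data need not have a density.
\item \textbf{The estimator is not modified.} There is no penalty, clipping, or conditioning test. All truncation takes place in the analysis.
\item \textbf{Infinitely many coefficients are fitted.} There are $D$ free coefficients at each time, so a parameter count does not apply. Each fit may be very inaccurate on a small set, and these sets can move so as to meet almost every path. The main step is to show that reversibility rules this out.
\end{itemize}

\paragraph{Polynomial approximation: remarks and related work.}
Diffusion models are known to attain minimax or near-minimax density-estimation rates with suitably designed neural or kernel score estimators \cite{oko,zhang,dou}. Our result concerns the estimator that was shown to be unstable in \cite{miyatake}. Other gaps between score estimation and sampling are known. Khelifa et~al.\ \cite{khelifa} show that solenoidal score errors do not affect the marginals, whereas our fitted fields are gradients. The high-dimensional separation in \cite{easier} concerns scores at very small noise, whereas ours concerns the time-integrated error.
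\begin{itemize}
\item \textbf{The variance lower bounds remain valid.} They concern the $L^2$ error of the projected score at fixed degree. We claim no upper bound on that error.
\item \textbf{The rate is invisible to the $L^2$ error.} At degree $N$, the integrated $L^2$ approximation error alone can be of order $N^{-s}$. The sampler pays only $N^{-2s}$, up to logarithms, because a finite sample occupies a small part of the region where Hermite polynomials oscillate.
\item \textbf{The generality has a cost.} Unlike the Fourier theorem of \cite{miyatake}, our bound has logarithmic factors and stops the sampler at time $1/n$. Its Kullback--Leibler version mixes the output with a Gaussian of weight $1/n$.
\end{itemize}

Section~\ref{sec:setup} defines the estimator and the sampler. Section~\ref{sec:general} gives the oracle inequality and its mechanism. Section~\ref{sec:ou} treats polynomials under OU flow, time discretization, and compact manifolds. Section~\ref{sec:discussion} lists open questions, and the appendices contain the remaining proofs.

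\section{Score matching along reversible diffusions}
\label{sec:setup}

Let $\mathcal M$ be a complete connected Riemannian manifold without boundary. Let $\pi=e^{-V}\mathrm{vol}$ be a probability measure with $V$ smooth. By a reversible diffusion we mean the process with generator
\[
 \mathscr Lf=\Delta_{\mathcal M}f-\langle\nabla V,\nabla f\rangle,
 \qquad P_t=e^{t\mathscr L}.
\]
It does not explode, and it has a smooth, positive, symmetric transition density $k_t(x,y)$ with respect to $\pi$ \cite{grigoryan}. For any initial law and $t>0$, the density $r_t:=\mathrm d\rho_t/\mathrm d\pi=\int k_t(x,\cdot)\dd\rho_0(x)$ is a smooth positive solution of $\partial_tr_t=\mathscr Lr_t$. Define the relative score and the denoising target by
\[
 v_t:=\nabla\log r_t,\qquad \xi_t(x,y):=\nabla_y\log k_t(x,y).
\]
The usual score is $v_t-\nabla V$. Differentiating the formula for $r_t$ gives
\begin{equation}
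 \E[\xi_t(X_0,X_t)\mid X_t]=v_t(X_t).
 \label{eq:tweedie}
\end{equation}

\subsection{Operator-informed score matching}

Let $\cF\subset L^2(\pi)$ be a space of smooth vector fields of finite dimension $D\geq1$. Let $X^{(1)},\dots,X^{(n)}$ be independent draws from $\rho_0$. Write $\widehat\E$ for expectation over a forward path started from their empirical measure, with the data held fixed. The OISM estimator is
\begin{equation}
 \widehat v_t:=\argmin_{g\in\cF}\
 \widehat\E\Bigl[\tfrac12|g(X_t)|^2-\langle g(X_t),\xi_t(X_0,X_t)\rangle\Bigr].
 \label{eq:oism}
\end{equation}
The form $\widehat A_t(g):=\widehat\E|g(X_t)|^2$ is finite, positive definite, and continuous in $t$. The linear term is an average of the quantities $\langle g,\nabla k_t(X^{(i)},\cdot)\rangle_{L^2(\pi)}$, which are also continuous in $t$. Hence $\widehat v_t$ is unique and continuous in $t>0$. If $g=\nabla f$ with $f$ in the domain of $\mathscr L$, the objective takes the familiar form
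\[
 \frac1n\sum_{i=1}^nP_t\bigl(\tfrac12|\nabla f|^2+\mathscr Lf\bigr)(X^{(i)}).
\]

\subsection{The sampler and its pathwise error}

Fix $0<\delta<T$. The sampler starts from $\pi$ and has generator
\begin{equation}
 \mathscr L+2\langle\widehat v_{T-u},\nabla\rangle,\qquad 0\leq u\leq T-\delta.
 \label{eq:sampler}
\end{equation}
Let $\widehat\rho$ be its terminal law given the data. Exploding paths are sent to an extra point, so their mass counts as error. We write $H^2(\mu,\nu)=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\nu})^2$ and recall that $\TV^2\leq H^2\leq\min\{2\TV,\KL\}$.

For a forward path $X$ started from $\rho_0$ independently of the data, set
\[
 \cE:=\int_\delta^T|\widehat v_t(X_t)-v_t(X_t)|^2\dd t.
\]
The mean of $\cE$ is the integrated $L^2$ risk. The Hellinger error is controlled by its truncated mean.

\begin{lemma}[Truncated Girsanov bound]
\label{lem:girsanov}
We have $\E H^2(\rho_\delta,\widehat\rho)\leq2H^2(\rho_T,\pi)+30\,\E\min\{1,\cE\}$.
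\end{lemma}

Estimates of this type are classical in the theory of Hellinger processes \cite[Ch.~V]{jacod}. Appendix~\ref{app:support} gives a proof.

\section{Stability of the sampler over arbitrary approximation spaces}
\label{sec:general}

\noindent\textbf{Assumptions.}\quad Let $n\geq3$. Choose a closed set $\cB\subset\mathcal M$ and a number $\Lambda$ such that
\begin{equation}
 \Lambda\geq\log n,\qquad k_{\delta/2}(x,x)\leq e^\Lambda\quad\text{for }x\in\cB,
 \label{eq:Lambda}
\end{equation}
and put $\varepsilon_\cB:=\PP(X_t\notin\cB\text{ for some }t\in[0,T])$. Any compact $\cB$ admits such a $\Lambda$, and a large compact set makes $\varepsilon_\cB\leq n^{-2}$. When $T$ and $1/\delta$ are polynomial in $n$, one can take $\Lambda=O(\log n)$ on a fixed compact manifold, and also for sub-Gaussian data under OU flow in fixed dimension.

\subsection{The oracle inequality}

We charge for approximation only along paths that start in $\cB$:
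\[
 \App:=\int_\delta^T\inf_{g\in\cF}\E\bigl[1_\cB(X_0)\,|g(X_t)-v_t(X_t)|^2\bigr]\dd t.
\]
This is at most the usual integrated $L^2(\rho_t)$ approximation error.

\begin{theorem}[Oracle inequality for OISM]
\label{thm:main}
There is an absolute constant $C$ such that, for every reversible diffusion, every $\cF$, every $\rho_0$, and every $(\cB,\Lambda)$ satisfying~\eqref{eq:Lambda},
\begin{equation}
 \E\min\{1,\cE\}\leq C\left(\App+\frac{D\Lambda^2\log(2T/\delta)\log n}{n}+n\varepsilon_\cB\right).
 \label{eq:main}
\end{equation}
Consequently, $\E H^2(\rho_\delta,\widehat\rho)$ is at most $2H^2(\rho_T,\pi)$ plus $30$ times the right-hand side.
\end{theorem}

The proof is completed in Appendix~\ref{app:main}. The space $\cF$ enters the estimation term only through its dimension. No curvature bound, spectral gap, or functional inequality is assumed.

\subsection{Mechanism behind the stability}

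We will discard a fraction of order $D/n$ of the paths, up to logarithms, so that on the remainder the empirical form $\widehat A_t$ dominates its population counterpart. At a single time this follows from a leverage argument. The difficulty is that one discarded set must serve for all times. The next lemma is what makes this possible.

\begin{lemma}[Heat kernels are nearly squared polynomials in time]
\label{lem:kernel}
Let $I=[\tau,17\tau/16]$ with $\tau\geq\delta$. Suppose that $x,y\in\cB$ and $\max_{t\in I}k_t(x,y)\geq e^{-\Lambda}$. Then there is a complex polynomial $q$ of degree at most $6\Lambda$ such that
\[
 \tfrac12|q(t)|^2<k_t(x,y)<2|q(t)|^2,\qquad t\in I.
\]
\end{lemma}

\begin{proof}
For $\operatorname{Re}z>2a>0$, the formula $k_z(x,y)=\langle e^{(z-2a)\mathscr L}k_a(x,\cdot),k_a(y,\cdot)\rangle_{L^2(\pi)}$ extends the kernel holomorphically in time. Since $\mathscr L$ is self-adjoint and nonpositive, the spectral theorem shows that $k_t(x,x)$ is nonincreasing in $t$ and that
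\[
 |k_z(x,y)|^2\leq k_{\operatorname{Re}z}(x,x)\,k_{\operatorname{Re}z}(y,y).
\]
Choose $t_0\in I$ with $k_{t_0}(x,y)\geq e^{-\Lambda}$, and set $f(\zeta):=k_{t_0(1+\zeta/2)}(x,y)$. Then $|f|\leq e^\Lambda$ on the closed unit disk and $f(0)\geq e^{-\Lambda}$. The interval $I$ corresponds to a subset of $[-1/8,1/8]$.

Let $p$ be the monic polynomial whose zeros are those of $f$ in $|\zeta|\leq1/2$, with multiplicity. Jensen's formula gives $2^{\deg p}\leq e^{2\Lambda}$, so $\deg p\leq3\Lambda$. Because $f$ is positive on $[-1,1]$, these zeros come in nonreal conjugate pairs. Thus $p=|q_1|^2$ on $\R$ for a polynomial $q_1$ of degree at most $3\Lambda/2$.

On the unit circle $|p|\geq2^{-\deg p}\geq e^{-2\Lambda}$, and $|p(0)|\leq1$. Hence $h:=f/p$ satisfies $|h|\leq e^{3\Lambda}$ on the unit disk and $|h(0)|\geq e^{-\Lambda}$. It has no zeros in $|\zeta|\leq1/2$. Harnack's inequality on this smaller disk gives $3\Lambda-\log|h|\leq\frac53\cdot4\Lambda$ for $|\zeta|\leq1/8$, so $|h|\geq e^{-4\Lambda}$ there.

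Let $q_2$ be the Taylor polynomial of $\sqrt h$ of degree $\lceil3\Lambda\rceil$. Cauchy's estimates on $|\zeta|=1/2$ and $\Lambda\geq1$ give
\[
 |q_2-\sqrt h|\leq\tfrac13e^{3\Lambda/2}4^{-3\Lambda}
 \leq\tfrac13e^{7\Lambda/2}4^{-3\Lambda}|\sqrt h|\leq\tfrac15|\sqrt h|,
 \qquad|\zeta|\leq1/8.
\]
The product $q_1q_2$, written in the variable $t$, has the required properties.
\end{proof}

The approximation is multiplicative, so it can be integrated against $|g(y)|^2$ however large $g$ is. It represents the Gram matrices at all times as restrictions of a single random matrix of size $O(D\Lambda\log(2T/\delta))$.

To that matrix we apply the following population version of \cite[Theorem~2]{cohen}. The proof uses the fixed-point iteration of robust scatter estimation \cite{maronna}.

\begin{lemma}[Reweighting]
\label{lem:reweight}
Let $S(x)$ be a measurable family of positive semidefinite $K\times K$ matrices, and let $\kappa>0$. There are measurable functions $w$ and $\ell$, with values in $[0,1]$ and $[0,\kappa]$ respectively, such that $\Sigma:=\E_{\rho_0}[wS]$ is finite and
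\[
 wS\preceq\ell\,\Sigma\quad\rho_0\text{-a.e.},\qquad
 \E_{\rho_0}\ell\leq K,\qquad\rho_0(w<1)\leq K/\kappa.
\]
\end{lemma}

\begin{proof}
Remove the subspace of vectors annihilated by $S$ almost everywhere. For $A\succ0$, set
\[
 w_A:=\min\Bigl\{1,\frac{\kappa}{\tr(A^{-1}S)}\Bigr\},\qquad
 \ell_A:=\min\{\kappa,\tr(A^{-1}S)\},\qquad
 \Phi(A):=\E_{\rho_0}[w_AS].
\]
Then $w_AS\preceq\ell_AA$ and $\Phi(A)\succ0$, and $\Phi$ preserves the semidefinite order. For large $c$ we have $\E_{\rho_0}\ell_{cI}\leq1$, so $\Phi(cI)\preceq cI$. The iterates $A_0=cI$, $A_{j+1}=\Phi(A_j)$ therefore decrease to a matrix $\Sigma$, while $w_{A_j}\downarrow w$ and $\ell_{A_j}\uparrow\ell$.

Passing to the limit gives $\Sigma=\E_{\rho_0}[wS]$ and $wS\preceq\ell\Sigma$. Since $\E_{\rho_0}\ell_{A_j}=\tr(A_j^{-1}A_{j+1})\leq K$, we also have $\E_{\rho_0}\ell\leq K$. Finally, $\ell=\kappa$ wherever $w<1$.
\end{proof}

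\begin{proposition}[Conditioning at all times]
\label{prop:conditioning}
Assume $\rho_0(\cB)=1$. There are a number $1\leq K\leq CD\Lambda\log(2T/\delta)$ and deterministic functions $W_t(x,y)\in[0,1]$ and $\ell(x)\in[0,n]$ with the following properties. Write $W_t=W_t(X_0,X_t)$ and $A_t^W(g):=\E[W_t|g(X_t)|^2]$.
\begin{enumerate}
\item[(a)] $\E[W_t|g(X_t)|^2\mid X_0]\leq4\ell(X_0)A_t^W(g)$ for all $t\in[\delta,T]$ and $g\in\cF$, and $\E\ell(X_0)\leq K$.
\item[(b)] With probability at least $1-K/n^2$ over the data, $A_t^W(g)\leq8\widehat A_t(g)$ for all $t\in[\delta,T]$ and $g\in\cF$.
\item[(c)] There is a function $\Theta\in[0,1]$ of the path such that $1-W_t\leq\Theta$ for all $t\in[\delta,T]$, and $\E\Theta\leq17K\log n/n+\varepsilon_\cB$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:conditioning}. The estimator does not know the weights, so the discarded paths still influence it. Their influence is limited because the total denoising noise along a path exceeds a constant multiple of $\Lambda$ only with exponentially small probability. Misspecification is bounded by Cauchy--Schwarz in the empirical norm. The proof therefore never takes the variance of an unweighted product of features, which is where the factor $4^N$ arises in \cite{miyatake}.

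\subsection{Reversibility cannot be dropped}

For a nonreversible diffusion with invariant law $\pi$, definition~\eqref{eq:oism} is unchanged. In~\eqref{eq:sampler}, the generator $\mathscr L$ is replaced by its adjoint in $L^2(\pi)$.

\begin{proposition}[Failure without reversibility]
\label{prop:nonreversible}
On $\T^2=(\R/2\pi\mathbb Z)^2$ with coordinates $(x,z)$, let $\delta=n^{-8}$, $T=2\delta$, and $\mathscr L=\Delta+(2\pi/\delta)\partial_z$. Let $\rho_0$ be uniform. There are one-dimensional spaces $\cF$ of smooth vector fields, depending only on $n$, for which
\[
 \liminf_{n\to\infty}\E H^2(\rho_\delta,\widehat\rho)>0.
\]
\end{proposition}

Here the process is stationary, $\App=0$, and $k_t\leq Cn^8$ everywhere for $t\geq\delta/2$. The bound of Theorem~\ref{thm:main} would be $O(\log^3n/n)$. In the construction, given in Appendix~\ref{app:nonreversible}, the fit is inaccurate on a thin strip, and the drift carries every path through that strip.

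\section{Near-minimax estimation via polynomials under OU flow}
\label{sec:ou}

Take $\mathcal M=\R^d$, $\pi=\mathcal N(0,I_d)$, and $\mathscr L=\Delta-\langle x,\nabla\rangle$. Let $\cF_N$ consist of the gradients of polynomials of total degree at most $N$, where $N\geq2$. Since the field $-x$ belongs to $\cF_N$, the fitted score $\widehat v_t(x)-x$ is exactly the polynomial OISM estimator of \cite{miyatake}. We set
\[
 \delta=1/n,\qquad T=\log n,
\]
and write $\widehat\rho_N$ for the law of the output.

\smallskip
\noindent\textbf{Assumptions.}\quad Fix an integer $s\geq1$ and constants $0<m<1<M$ and $L>0$. Let $\mathcal G_s$ be the class of laws $\rho_0=r_0\pi$ with $r_0\in C^{s-1}(\R^d)$ and
\[
 m\leq r_0\leq M,\qquad\max_{|\beta|=s-1}\operatorname{Lip}(\partial^\beta r_0)\leq L.
\]
This is the Gaussian counterpart of the periodic class in \cite{miyatake}. When $d=1$, the instability theorem of that paper applies to every member of $\mathcal G_s$ other than $\pi$. Constants in this section may depend on $d,s,m,M,L$.

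\subsection{Estimation rate and minimax optimality}

\begin{theorem}[Finite-sample Hermite OISM bound]
\label{thm:ou}
For all $n\geq3$ and $N\geq2$,
\begin{equation}
 \sup_{\rho_0\in\mathcal G_s}\E H^2(\rho_0,\widehat\rho_N)
 \leq C\left(\Bigl(\frac{\log n}{N^2}\Bigr)^s+\frac{N^d\log^4n}{n}\right).
 \label{eq:ou}
\end{equation}
\end{theorem}

Let $\widetilde\rho_N$ be the law obtained by replacing the output with a fresh draw from $\pi$ upon explosion, and otherwise with probability $1/n$.

\begin{corollary}[Minimax rate up to logarithms]
\label{cor:rate}
Let $N_n=\lfloor n^{1/(2s+d)}\rfloor$ and $b=\max\{s,4\}$. For large $n$, uniformly over $\mathcal G_s$,
\[
 \E H^2(\rho_0,\widehat\rho_{N_n})\leq Cn^{-\frac{2s}{2s+d}}\log^bn,\qquad
 \E\,\KL(\rho_0\|\widetilde\rho_{N_n})\leq Cn^{-\frac{2s}{2s+d}}\log^{b+1}n.
\]
Under either loss, every estimator has worst-case risk at least $cn^{-2s/(2s+d)}$ over $\mathcal G_s$.
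\end{corollary}

Thus Hermite and Fourier OISM attain the same exponent with the same cutoff. The results of this section are proved in Appendix~\ref{app:ou}.

\subsection{Localized approximation error}

Theorem~\ref{thm:ou} relies on the indicator in the definition of $\App$. The next two propositions compare the approximation errors with and without it.

\begin{proposition}[Localized approximation]
\label{prop:local}
If $\cB=\{|x|\leq R\}$ with $1\leq R\leq N/2$, and $N\geq d$, then $\App\leq C(R/N)^{2s}$ for every $\rho_0\in\mathcal G_s$.
\end{proposition}

\begin{proposition}[Obstruction in $L^2$]
\label{prop:barrier}
There are $N_0$ and $c>0$ such that, for $N_0\leq N\leq n$,
\[
 \sup_{\rho_0\in\mathcal G_s}\int_\delta^T\inf_{g\in\cF_N}\norm{g-v_t}_{L^2(\rho_t)}^2\dd t\geq cN^{-s}.
\]
\end{proposition}

In the Gaussian norm, polynomials of degree $N$ resolve lengths of order $N^{-1/2}$. On a ball of radius $R\asymp\sqrt{\log n}$, which contains the data with high probability, they resolve lengths of order $R/N$. OISM obtains the finer resolution without being given the ball.

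At $N=N_n$, every $\cF_N$-valued estimator therefore has worst-case integrated $L^2$ risk at least $cn^{-s/(2s+d)}$. The squared Hellinger risk of the OISM sampler is the square of this quantity, up to logarithms.

\subsection{Discretization and compact state spaces}

The same theorem addresses two further questions raised in \cite{miyatake}. For the first, let $\theta=n^{-4}$, draw $U$ uniformly from $[0,\theta]$, and put $t_j=T-U-j\theta$. Let $J$ be the last index with $t_J\geq\delta$. With $Y_0,Z_0,Z_1,\dots$ independent standard Gaussians, define
\[
 Y_{j+1}=e^{-\theta}Y_j+2(1-e^{-\theta})\widehat v_{t_j}(Y_j)+\sqrt{1-e^{-2\theta}}\,Z_j,\qquad0\leq j<J.
\]

\begin{corollary}[Discretized sampler]
\label{cor:discrete}
The bound~\eqref{eq:ou} also holds for the law of $Y_J$ given the data.
\end{corollary}

\begin{corollary}[Compact manifolds]
\label{cor:manifold}
Let $\mathscr L$ be reversible on a compact $d$-dimensional manifold, with spectral gap $\lambda_1$. For $N\geq\sqrt{\lambda_1}$, let $\cF$ be spanned by the gradients of the eigenfunctions of $-\mathscr L$ with eigenvalue at most $N^2$. Take $\delta=1/n$ and $T=1+\lambda_1^{-1}\log n$. If $m\leq r_0\leq M$ and $\norm{r_0}_{W^{s,2}}\leq L$, then
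\[
 \E H^2(\rho_0,\widehat\rho)\leq C\bigl(N^{-2s}+N^d\log^4n/n\bigr),
\]
where $C$ also depends on $\mathcal M$ and $V$.
\end{corollary}

\section{Discussion and open questions}
\label{sec:discussion}

For a reversible diffusion, the choice of a linear approximation family reduces to the classical comparison of approximation error with dimension, provided that the loss is placed on the generated law. Products of eigenfunctions still matter for computation and for the $L^2$ risk. They do not appear in the estimation term for the sampler.

We have not determined the correct logarithmic factors, nor whether early stopping is necessary. The factor $(\log n)^s$ in~\eqref{eq:ou} reflects the radius of the sample and may be intrinsic to polynomials. Our argument also uses the exact average over the forward noise and the randomness of the reverse process. It leaves open the behavior of direct score matching with one simulated path per observation, and of the probability-flow ODE driven by the OISM score.

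\appendix
\numberwithin{equation}{section}

\section{Supporting derivations}
\label{app:support}

Let $Y_u=X_{T-u}$ for $0\leq u\leq T-\delta$. Write $\PP$ for its law, and $\PP_\pi$ for its law when $\rho_0=\pi$. By reversibility, $Y$ has generator $\mathscr L$ under $\PP_\pi$. The density of $\PP$ with respect to $\PP_\pi$ is $r_\delta(Y_{T-\delta})$. By It\^o's formula, the associated density process is
\begin{equation}
 r_{T-u}(Y_u)=r_T(Y_0)\exp\bigl(\mathsf M_u-\tfrac12\langle\mathsf M\rangle_u\bigr),
 \qquad\langle\mathsf M\rangle_u=2\int_{T-u}^T|v_t(X_t)|^2\dd t,
 \label{eq:density}
\end{equation}
where $\mathsf M$ is a continuous $\PP_\pi$-local martingale. Girsanov's theorem shows that $Y$ has generator $\mathscr L+2\langle v_{T-u},\nabla\rangle$ under $\PP$.

\begin{lemma}[Path estimates]
\label{lem:path}
The following hold for every initial law $\rho_0$.
\begin{enumerate}
\item[(i)] $\E\exp\bigl(\frac16\int_\delta^T|v_t(X_t)|^2\dd t\bigr)\leq\bigl(\int r_\delta^2\dd\pi\bigr)^{1/3}$.
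\item[(ii)] $\PP(\min_{\delta\leq t\leq T}r_t(X_t)\leq a)\leq a$ for every $a>0$.
\item[(iii)] If primes refer to a second initial law, then $\E'\int_\delta^T|v_t'-v_t|^2(X_t)\dd t\leq\KL(\rho_0'\|\rho_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I$ be the time integral in (i), and abbreviate $r_t(X_t)$ to $r_t$. The nonnegative local martingale $\exp(\mathsf M/2-\langle\mathsf M\rangle/8)$ has terminal value $(r_\delta/r_T)^{1/2}e^{I/4}$. Hence $\E_\pi[r_\delta^{1/2}e^{I/4}]\leq\E_\pi r_T^{1/2}\leq1$. H\"older's inequality gives
\[
 \E e^{I/6}=\E_\pi\bigl[(r_\delta^{1/2}e^{I/4})^{2/3}(r_\delta^2)^{1/3}\bigr]\leq(\E_\pi r_\delta^2)^{1/3}.
\]
For (ii), stop~\eqref{eq:density} when it is first at most $a$. The stopped density is at most $a$ on the event in question.

For (iii), work under $\PP'$. The logarithm of the density process of $\PP'$ with respect to $\PP$ is the sum of $\log(r_T'/r_T)(Y_0)$, the integral $\int_{T-u}^T|v_t'-v_t|^2(X_t)\dd t$, and a local martingale whose quadratic variation is twice that integral. Stop when the integral reaches $j$ and take expectations. The first term has nonnegative mean and the martingale has mean zero. The total is at most $\KL(\rho_0'\|\rho_0)$ by data processing. Now let $j\to\infty$.
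\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:girsanov}]
Condition on the data and put $\epsilon=\E\min\{1,\cE\}$. Let $\tau$ be the first $u$ at which $\int_{T-u}^T|\widehat v_t-v_t|^2(X_t)\dd t$ reaches $1$, or $T-\delta$ if there is none. Define $\QQ'$ from $\PP$ by the Girsanov transformation that adds the drift $2(\widehat v-v)$ until time $\tau$. The martingale in this transformation has total quadratic variation $2\min\{1,\cE\}$. Novikov's condition therefore holds, and $H^2(\PP,\QQ')\leq\KL(\PP\|\QQ')=\epsilon$. It follows that
\[
 \sqrt{\QQ'(\cE\geq1)}\leq\sqrt{\PP(\cE\geq1)}+H(\PP,\QQ')\leq2\sqrt\epsilon.
\]
Let $\QQ$ be the law of~\eqref{eq:sampler} started from $\rho_T$. Its drift is locally Lipschitz in space, uniformly in time. By local uniqueness, $\QQ$ and $\QQ'$ agree until the earlier of $\tau$ and the exit from any compact set. Exhausting $\mathcal M$, we find that they agree on the nonexploding paths with $\cE<1$. Hence $H^2(\QQ,\QQ')\leq2\TV(\QQ,\QQ')\leq8\epsilon$.

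Changing the initial law from $\rho_T$ to $\pi$ costs at most $H(\rho_T,\pi)$. By data processing, $H(\rho_\delta,\widehat\rho)\leq(1+\sqrt8)\sqrt\epsilon+H(\rho_T,\pi)$. Square this and average over the data.
\end{proof}

\section{Proofs for arbitrary approximation spaces}

In this appendix $C$ denotes an absolute constant.

\subsection{Conditioning at all times}
\label{app:conditioning}

\begin{proof}[Proof of Proposition~\ref{prop:conditioning}]
Cover $[\delta,T]$ by $J\leq C\log(2T/\delta)$ consecutive intervals $I_j$ of the form in Lemma~\ref{lem:kernel}. Let $j(t)$ be the first index with $t\in I_j$, and set
\[
 E_j:=\Bigl\{(x,y)\in\cB^2:\max_{t\in I_j}k_t(x,y)\geq e^{-\Lambda}\Bigr\},\qquad p:=\lfloor6\Lambda\rfloor.
\]
For $(x,y)\in E_j$, choose a polynomial $\sum_{l=0}^pq_{jl}(x,y)t^l$ as in that lemma. Its inequalities are strict, so we may take the first suitable polynomial in an enumeration of those with rational real and imaginary coefficients. This choice is measurable. The coefficients are bounded on $E_j$, because the squared modulus of the polynomial is at most $2e^\Lambda$ on $I_j$.

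On the real vector space $\cF^{J(p+1)}$, of dimension $K:=DJ(p+1)$, define the positive semidefinite quadratic form
\[
 S(x)\bigl[(g_{jl})\bigr]:=\sum_{j=1}^J\int1_{E_j}(x,y)\Bigl|\sum_{l=0}^pq_{jl}(x,y)g_{jl}(y)\Bigr|^2\dd\pi(y).
\]
It is finite since $\cF\subset L^2(\pi)$. For $g\in\cF$, let $\iota_tg$ have entries $(g,tg,\dots,t^pg)$ in block $j(t)$ and zero elsewhere. Lemma~\ref{lem:kernel} gives
\begin{equation}
 \tfrac12S(x)[\iota_tg]\leq\int1_{E_{j(t)}}(x,y)|g(y)|^2k_t(x,y)\dd\pi(y)\leq2S(x)[\iota_tg].
 \label{eq:lift}
\end{equation}
Apply Lemma~\ref{lem:reweight} with $\kappa=n/(16\log n)$, and put $W_t(x,y):=w(x)1_{E_{j(t)}}(x,y)$. Multiplying~\eqref{eq:lift} by $w(x)$ and integrating yields $\frac12\Sigma[\iota_tg]\leq A_t^W(g)\leq2\Sigma[\iota_tg]$. Together with $wS\preceq\ell\Sigma$ and~\eqref{eq:lift}, this proves (a).

For (b), we use the matrix Chernoff inequality \cite[Corollary~5.2]{tropp}. For $n$ independent positive semidefinite matrices of size at most $K$, with mean $I$ and norm at most $\kappa$, it states that their average dominates $I/2$ except with probability $Ke^{-n/(8\kappa)}$. Apply it on the range of $\Sigma$, after whitening. Outside an event of probability $K/n^2$, the average of the matrices $(wS)(X^{(i)})$ dominates $\Sigma/2$. Then, for all $t$ and $g$,
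\[
 A_t^W(g)\leq2\Sigma[\iota_tg]\leq\frac4n\sum_{i=1}^nS(X^{(i)})[\iota_tg]\leq8\widehat A_t(g).
\]

For (c), let $G$ be the event that $X_t\in\cB$ and $k_t(X_0,X_t)\geq e^{-\Lambda}$ for all $t\in[\delta,T]$. Lemma~\ref{lem:path}(ii), applied to point masses, gives $\PP(G^c)\leq\varepsilon_\cB+e^{-\Lambda}$. The variable $\Theta:=1-w(X_0)1_G$ dominates each $1-W_t$, and $\E\Theta\leq K/\kappa+\varepsilon_\cB+1/n$.
\end{proof}

\subsection{Proof of the oracle inequality}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\App<\infty$, $n\varepsilon_\cB\leq1$, and $\Lambda\leq n$, since otherwise~\eqref{eq:main} is trivial.

\smallskip
\noindent\emph{Step 1: reduction to $\rho_0(\cB)=1$.}
Let $\rho_0'=\rho_0(\cdot\mid\cB)$. Except with probability $(n+1)\varepsilon_\cB$, the data and the independent point $X_0$ all lie in $\cB$. Conditionally on this event, they are independent with law $\rho_0'$. Lemma~\ref{lem:path}(iii) gives
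\[
 \E'\int_\delta^T|v_t'-v_t|^2(X_t)\dd t\leq-\log\rho_0(\cB)\leq2\varepsilon_\cB.
\]
Therefore $\E\min\{1,\cE\}\leq2\E'\min\{1,\cE'\}+(n+5)\varepsilon_\cB$. Also $\App'\leq4\App+4\varepsilon_\cB$ and $\varepsilon_\cB'\leq2\varepsilon_\cB$. It suffices to treat $\rho_0'$, and we drop the primes.

\smallskip
\noindent\emph{Step 2: the total noise along a path.}
Put $\eta_t:=\xi_t(X_0,X_t)-v_t(X_t)$ and $\mathcal I:=\int_\delta^T|\eta_t|^2\dd t$. For $x\in\cB$ we have $\int k_\delta(x,\cdot)^2\dd\pi=k_{2\delta}(x,x)\leq e^\Lambda$. Jensen's inequality then gives $\int r_\delta^2\dd\pi\leq e^\Lambda$.

Apply Lemma~\ref{lem:path}(i) to $\rho_0$ and to point masses in $\cB$. By Cauchy--Schwarz, $\E e^{\mathcal I/24}\leq e^{\Lambda/3}$. Thus every random variable $U\in[0,1]$ satisfies
\begin{equation}
 \E[U\mathcal I]\leq32\Lambda\,\E U+\int_{32\Lambda}^\infty e^{\Lambda/3-a/24}\dd a
 \leq32\Lambda\,\E U+\frac{24}n.
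 \label{eq:noise}
\end{equation}

\smallskip
\noindent\emph{Step 3: the weighted residual.}
Use the objects of Proposition~\ref{prop:conditioning}. Fix $t$ with $\E|\eta_t|^2<\infty$, which holds for almost every $t$. Define linear functionals on $\cF$ by
\[
 \psi_t(x)[g]:=\E[W_t\langle g(X_t),\eta_t\rangle\mid X_0=x],\qquad
 \overline\psi_t:=\frac1n\sum_{i=1}^n\psi_t(X^{(i)}).
\]
Let $\norm\psi_t:=\sup\{\psi[g]:A_t^W(g)\leq1\}$. This is a Hilbert norm on the functionals for which it is finite. Cauchy--Schwarz and part (a) give
\begin{equation}
 \E\norm{\psi_t(X_0)}_t^2\leq4\,\E[\ell(X_0)|\eta_t|^2].
 \label{eq:variance}
\end{equation}

The weights destroy exact centering, so we must also bound the mean. Set $\overline W:=\E[W_t\mid X_t]$ and $\overline\eta:=\E[W_t\eta_t\mid X_t]$. Then $\E\psi_t(X_0)[g]=\E\langle g(X_t),\overline\eta\rangle$ and $A_t^W(g)=\E[\overline W|g(X_t)|^2]$. With the convention $0/0=0$,
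\[
 \norm{\E\psi_t(X_0)}_t^2\leq\E\bigl[|\overline\eta|^2/\overline W\bigr].
\]
By~\eqref{eq:tweedie}, we also have $\overline\eta=-\E[(1-W_t)\eta_t\mid X_t]$. The two formulas for $\overline\eta$ give
\[
 |\overline\eta|^2\leq\E[\Theta|\eta_t|^2\mid X_t],\qquad
 |\overline\eta|^2\leq\overline W\,\E[|\eta_t|^2\mid X_t].
\]
We use the first bound when $\overline W\geq1/2$ and the second otherwise.

To control the latter case at all times, let $\Theta^*$ be the essential supremum over $t\in[\delta,T]$ of the backward martingale $\E[\Theta\mid X_u,\,u\geq t]$. Doob's inequality gives $\PP(\Theta^*>1/2)\leq2\E\Theta$. By the Markov property, $\overline W=\E[W_t\mid X_u,\,u\geq t]\geq1-\Theta^*$. Combining these bounds with~\eqref{eq:variance} and the independence of the data,
\begin{equation}
 \E\norm{\overline\psi_t}_t^2\leq
 \E\Bigl[\Bigl(2\Theta+1_{\{\Theta^*>1/2\}}+\frac{4\ell(X_0)}n\Bigr)|\eta_t|^2\Bigr].
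 \label{eq:residual}
\end{equation}
The factor in parentheses does not depend on $t$.

\smallskip
\noindent\emph{Step 4: the normal equations.}
Choose a deterministic measurable curve $g_t\in\cF$ with $\E\int_\delta^T|g_t-v_t|^2(X_t)\dd t\leq\App+1/n$. Put $e_t:=\widehat v_t-g_t$. The normal equations for~\eqref{eq:oism}, tested against $e_t$, read
\[
 \widehat A_t(e_t)=\widehat\E\bigl\langle e_t(X_t),\,(v_t-g_t)(X_t)+(1-W_t)\eta_t\bigr\rangle+\overline\psi_t[e_t].
\]
Let $R_t:=\widehat\E|(v_t-g_t)(X_t)+(1-W_t)\eta_t|^2$, and let $\mathcal C$ be the event in part (b). On $\mathcal C$, Cauchy--Schwarz yields $\widehat A_t(e_t)^{1/2}\leq R_t^{1/2}+\sqrt8\,\norm{\overline\psi_t}_t$. Hence
\[
 1_{\mathcal C}A_t^W(e_t)\leq16R_t+128\norm{\overline\psi_t}_t^2.
\]
Moreover, $\E R_t\leq2\E|v_t-g_t|^2(X_t)+2\E[\Theta|\eta_t|^2]$. Integrating in time and using~\eqref{eq:residual} and~\eqref{eq:noise}, we obtain
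\begin{equation}
 \E\Bigl[1_{\mathcal C}\int_\delta^TA_t^W(e_t)\dd t\Bigr]
 \leq C\Bigl(\App+\Lambda\,\E\Theta+\frac{\Lambda K}n\Bigr).
 \label{eq:weighted}
\end{equation}

\smallskip
\noindent\emph{Step 5: the independent path.}
Since $1-\Theta\leq W_t$ for every $t$,
\[
 \min\{1,\cE\}\leq\Theta+(1-\Theta)\cE
 \leq\Theta+2\int_\delta^T|g_t-v_t|^2(X_t)\dd t+2\int_\delta^TW_t|e_t(X_t)|^2\dd t.
\]
Given the data, the last integral has mean $\int_\delta^TA_t^W(e_t)\dd t$. Use this bound on $\mathcal C$ and the bound $1$ on its complement. By~\eqref{eq:weighted} and parts (b) and (c),
\[
 \E\min\{1,\cE\}\leq C\Bigl(\App+\frac{\Lambda K\log n}n+\Lambda\varepsilon_\cB\Bigr).
\]
This proves~\eqref{eq:main}, because $K\leq CD\Lambda\log(2T/\delta)$ and $\Lambda\leq n$. Lemma~\ref{lem:girsanov} gives the Hellinger bound.
\end{proof}

\subsection{The nonreversible example}
\label{app:nonreversible}

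\begin{proof}[Proof of Proposition~\ref{prop:nonreversible}]
Put $\beta=2\pi/\delta$, $\gamma=n^{-3}$, and $A=n^{12}$, and let $|z|$ denote the distance to $0$ on the circle. Choose a smooth $\chi:\T\to[0,1]$ that equals $1$ for $|z|\leq\gamma$ and $0$ for $|z|\geq2\gamma$. Let $\cF$ be spanned by $g=(1+A\chi(z))\sin x\,\partial_x$.

Write $(x^{(i)},z^{(i)})$ for the data and $\E_i$ for expectation over the forward process started at the $i$th point. Its two coordinates are independent, so integration by parts gives $\widehat v_t=c_tg$ with
\[
 c_t=-\frac{\sum_i\E_i[1+A\chi(z_t)]\,\E_i\cos x_t}{\sum_i\E_i[(1+A\chi(z_t))^2]\,\E_i\sin^2x_t}.
\]
Since $\E_i\sin^2x_t\geq(1-e^{-4t})/2\geq\delta$, we always have $|c_t|\leq1/\delta$.

Call $t\in[\delta,2\delta]$ \emph{clear} if $|z^{(i)}+\beta t|\geq3\gamma$ for every $i$. The other times have total length at most $6\gamma n/\beta\leq\delta n^{-2}$. At a clear time, $\E_i\chi(z_t)\leq2e^{-n^2/8}$. The numerator and denominator above are then $\sum_i\cos x^{(i)}+o(1)$ and $\sum_i\sin^2x^{(i)}+o(1)$, uniformly. By the central limit theorem, the event $\sum_i\cos x^{(i)}\leq-\sqrt n$ has probability bounded below for large $n$. Fix data in this event. Then $c_t\geq1/(2\sqrt n)$ at all clear times.

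Let $(\mathsf x_u,\mathsf z_u)$, $0\leq u\leq\delta$, be the sampler, and write $t=2\delta-u$. With probability tending to one, uniformly in the data, $\mathsf z_0$ is at distance at least $6\gamma$ from every $z^{(i)}$, and $|\mathsf z_u-\mathsf z_0-\beta t|\leq\gamma/2$ for all $u$. In that case $\chi(\mathsf z_u)\neq0$ only at clear times, and $\chi(\mathsf z_u)=1$ for a duration of at least $\gamma/\beta$. The first coordinate solves
\[
 \mathrm d\mathsf x_u=a_u\sin\mathsf x_u\dd u+\sqrt2\dd B_u,\qquad a_u:=2c_t(1+A\chi(\mathsf z_u)),
\]
and the negative and positive parts of $a$ satisfy $\int a^-\leq2n^{-2}$ and $\int a^+\geq\sqrt n/(2\pi)$. It\^o's formula gives, uniformly in $u$,
\[
 -\cos\mathsf x_u=-\cos\mathsf x_0+\int_0^ua_r^+\sin^2\mathsf x_r\dd r+o_{\PP}(1).
\]
The integral is at most $2+o_\PP(1)$, so $\sin^2\mathsf x_u=o_\PP(1)$ at some time $u$. The same display shows that $-\cos\mathsf x_u$ is nondecreasing up to $o_\PP(1)$. As $\mathsf x_0$ is uniform, $-\cos\mathsf x_u$ must equal $1-o_\PP(1)$ at that time and at all later times.

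Thus $\widehat\rho$ concentrates on shrinking neighborhoods of $\{\cos x=-1\}$, while $\rho_\delta$ is uniform. For these data, $H^2(\rho_\delta,\widehat\rho)\to2$.
\end{proof}

\section{Proofs for the estimation rates}
\label{app:ou}

Write $\sigma_t^2=1-e^{-2t}$, so that under OU flow $P_tf(x)=\E f(e^{-t}x+\sigma_tZ)$ with $Z\sim\pi$.

\subsection{Approximation bounds}

Let $\rho_0\in\mathcal G_s$. By the Landau--Kolmogorov interpolation inequality, the weak derivatives of $r_0$ through order $s$ are bounded by $C$. In $r_t=P_tr_0$, place up to $s$ derivatives on $r_0$ and the rest on the Gaussian kernel. This gives $\norm{\nabla^jr_t}_\infty\leq C_je^{-jt}\sigma_t^{-(j-s)_+}$. Since $r_t\geq m$ and $\sum_i(j_i-s)_+\leq(\sum_ij_i-s)_+$, the Fa\`a di Bruno formula yields
\begin{equation}
 \norm{\nabla^j\log r_t}_\infty\leq C_je^{-t}\sigma_t^{-(j-s)_+},\qquad j\geq1.
 \label{eq:derivatives}
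\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
We use the simultaneous Jackson theorem \cite[Theorem~1]{bbl} in the following form. If $k\geq0$ and $F\in C^{k+1}(\R^d)$ is supported in the ball of radius $2$, then some polynomial $p$ of degree at most $N$ satisfies $|\nabla F-\nabla p|\leq C_{k,d}N^{-k}\norm F_{C^{k+1}}$ on that ball.

Set $h=R/N$ and $a_t=2R+12\sigma_t\sqrt N$. Apply the theorem to $F(z)=\chi(z)(\log r_t(a_tz)-\log r_t(0))$, where $\chi$ is a fixed cutoff equal to $1$ on the unit ball. By~\eqref{eq:derivatives}, for each integer $k\geq s-1$ we obtain $g_t\in\cF_N$ with
\[
 b_t:=\sup_{|y|\leq a_t}|g_t(y)-v_t(y)|\leq C_ke^{-t}\bigl(h+\sigma_t/\sqrt N\bigr)^k\sigma_t^{s-1-k}.
\]
Take $k=s-1$ when $\sigma_t\leq h$, and $k=2s$ otherwise. Since $e^{-2t}\dd t=\sigma_t\dd\sigma_t$,
\[
 \int_0^\infty b_t^2\dd t\leq C\int_0^hh^{2s-2}\sigma\dd\sigma
 +C\int_h^1\bigl(h^{4s}\sigma^{-2s-1}+N^{-2s}\sigma^{2s-1}\bigr)\dd\sigma\leq Ch^{2s}.
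\]

It remains to control the exterior of the ball. Chebyshev's bound on the growth of polynomials, applied along lines through the origin, gives
\[
 |g_t(y)-v_t(y)|\leq C(e^{-t}+b_t)(2|y|/a_t)^N,\qquad|y|>a_t.
\]
Let $|x|\leq R$ and $Y=e^{-t}x+\sigma_tZ$. If $|Y|>a_t$, then $|Y|\leq2\sigma_t|Z|$, so $2|Y|/a_t\leq|Z|/(3\sqrt N)$. Also $\E|Z|^{2N}\leq(d+2N)^N\leq(3N)^N$. Therefore, uniformly in $|x|\leq R$,
\[
 \E|g_t(Y)-v_t(Y)|^2\leq b_t^2+C(e^{-t}+b_t)^23^{-N}.
\]
Integration in time gives $\App\leq C(h^{2s}+3^{-N})\leq Ch^{2s}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Let $\omega=2\sqrt N$ and $r_0(x)=1+a\omega^{-s}\sin(\omega x_1)$. For a small constant $a>0$, this defines a member of $\mathcal G_s$. We have
\[
 r_t(x)=1+\epsilon_t\sin(\omega_tx_1),\qquad
 \omega_t=e^{-t}\omega,\qquad\epsilon_t=a\omega^{-s}e^{-\omega^2\sigma_t^2/2}.
\]
For $N\geq6$ and $t\in[1/N,2/N]\subset[\delta,T]$, we have $\omega_t^2\geq2N$ and $\epsilon_t\geq e^{-8}a\omega^{-s}$. The first component of $v_t$ equals $\epsilon_t\omega_t(\cos(\omega_tx_1)+O(\epsilon_t))$, uniformly in $x$.

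The $j$th normalized Hermite coefficient of $e^{i\omega_tx_1}$ has squared modulus $e^{-\omega_t^2}\omega_t^{2j}/j!$. Hence the projection of $\cos(\omega_tx_1)$ onto polynomials of degree less than $N$ has squared $L^2(\pi)$ norm at most $\PP(\mathrm{Poisson}(\omega_t^2)<N)\leq2/N$. The squared norm of the cosine itself is at least $1/2$. Since $r_t\geq m$, for large $N$ every $g\in\cF_N$ satisfies
\[
 \norm{g-v_t}_{L^2(\rho_t)}^2\geq c\epsilon_t^2\omega_t^2\geq cN^{1-s}.
\]
Integrate over $[1/N,2/N]$.
\end{proof}

\subsection{Rates under OU flow}

\begin{proof}[Proof of Theorem~\ref{thm:ou}]
Take $\cB=\{|x|\leq R\}$ with $R=C_1\sqrt{\log n}$. On each unit time interval, the stationary process has the form $X_{j+u}=e^{-u}(X_j+B_{e^{2u}-1})$, so its supremum has Gaussian tails. Since $r_0\leq M$, a large constant $C_1\geq1$ ensures $\varepsilon_\cB\leq C(T+1)e^{-cR^2}\leq Cn^{-2}$. Mehler's formula gives
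\[
 k_t(x,x)=\sigma_t^{-d}\exp\Bigl(\frac{e^{-t}|x|^2}{1+e^{-t}}\Bigr),
\]
so~\eqref{eq:Lambda} holds with $\Lambda=C\log n$. Also $D\leq CN^d$.

If $N<\max\{2R,d\}$, then~\eqref{eq:ou} follows from $H^2\leq2$. Otherwise, Theorem~\ref{thm:main} and Proposition~\ref{prop:local} bound $\E\min\{1,\cE\}$ by the right-hand side of~\eqref{eq:ou}. For the two endpoints, the spectral gap and the Lipschitz continuity of $r_0$ give
\[
 H^2(\rho_T,\pi)\leq\norm{r_T-1}_{L^2(\pi)}^2\leq Me^{-2T},\qquad
 H^2(\rho_0,\rho_\delta)\leq\frac1{4m}\norm{P_\delta r_0-r_0}_{L^2(\pi)}^2\leq C\delta.
\]
Both are $O(1/n)$. Lemma~\ref{lem:girsanov} and the triangle inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The Hellinger bound follows from~\eqref{eq:ou}. Data processing and convexity give $H^2(\rho_0,\widetilde\rho_N)\leq H^2(\rho_0,\widehat\rho_N)+2/n$. Moreover, $\mathrm d\rho_0/\mathrm d\widetilde\rho_N\leq Mn$. The Kullback--Leibler bound now follows by integrating the inequality
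\[
 u\log u-u+1\leq C\log(Mn)(\sqrt u-1)^2,\qquad0\leq u\leq Mn.
\]

For the lower bound we use the classical hypercube, as in \cite[Appendix~C.4]{miyatake}. Fix a nonzero smooth compactly supported $\varphi$ with integral zero. Place $\asymp h^{-d}$ disjointly supported bumps $\varphi_j=h^s\varphi((\cdot-x_j)/h)$ in the unit cube. With $p_\pi$ the Gaussian density, consider the densities $p_\pi+a\sum_j\theta_j\varphi_j$, where $\theta_j\in\{-1,1\}$.

The function $1/p_\pi$ is smooth on the cube, so these laws belong to $\mathcal G_s$ for a small constant $a$. Neighboring vertices have $L^1$ distance of order $h^{s+d}$ and relative entropy $O(h^{2s+d})$. With $h$ a small multiple of $n^{-1/(2s+d)}$, Assouad's lemma gives worst-case expected total variation error at least $ch^s$. Jensen's inequality and $\TV^2\leq H^2\leq\KL$ complete the proof.
\end{proof}

\subsection{Discretization and compact state spaces}

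\begin{proof}[Proof of Corollary~\ref{cor:discrete}]
Given $U$, the scheme solves~\eqref{eq:sampler} exactly on $[t_J,t_0]$, with the learned field frozen at $\widehat v_{t_j}(Y_j)$ during step $j$. This equation has a unique solution, so the proof of Lemma~\ref{lem:girsanov} applies. The pathwise error is now at most
\[
 2\theta\sum_{j<J}|\widehat v_{t_j}-v_{t_j}|^2(X_{t_j})
 +2\sum_{j<J}\int_{t_{j+1}}^{t_j}|v_{t_j}(X_{t_j})-v_t(X_t)|^2\dd t.
\]
The average of the first term over $U$ is at most $2\cE$. By concavity, its truncated mean is at most $2\E\min\{1,\cE\}$.

For $t\geq\delta$, the bound~\eqref{eq:derivatives} and the identity $\partial_t\log r_t=\mathscr L\log r_t+|v_t|^2$ give $|\nabla v_t|\leq Cn$ and $|\partial_tv_t(x)|\leq Cn(1+|x|)$. The second term therefore has mean at most $CTn^2\theta\leq C/n$. The endpoint errors remain $O(1/n)$, since $t_0\geq T-\theta$ and $t_J\leq\delta+\theta$. Convexity of $H^2$ allows us to average over $U$.
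\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:manifold}]
Take $\cB=\mathcal M$. The standard bound $k_t(x,x)\leq C(1+t^{-d/2})$ gives $\Lambda\leq C\log n$, and Weyl's law gives $D\leq CN^d$. Moser's composition estimate \cite[Ch.~13, \S3]{taylor} states that $\norm{F(u)}_{W^{k,2}}\leq C\norm u_{W^{k,2}}$ for smooth $F$ with $F(0)=0$, where $C$ depends on $F$, $k$, and $\norm u_\infty$. We apply it with $F(u)=\log(1+u)$ on $[m-1,M-1]$.

Approximating $v_t$ by the gradient of the spectral truncation of $\log r_t$, we get
\[
 \App\leq CN^{-2s}\int_0^\infty\norm{\log r_t}_{W^{s+1,2}}^2\dd t
 \leq CN^{-2s}\int_0^\infty\norm{r_t-1}_{W^{s+1,2}}^2\dd t\leq CN^{-2s}.
\]
The last step uses $\int_0^\infty(1+\lambda)^{s+1}e^{-2\lambda t}\dd t\leq C(1+\lambda)^s$ for $\lambda\geq\lambda_1$. The spectral theorem also gives $H^2(\rho_T,\pi)\leq Me^{-2\lambda_1T}$ and $H^2(\rho_0,\rho_\delta)\leq C\delta\norm{r_0}_{W^{1,2}}^2$. The result follows from Theorem~\ref{thm:main}.
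\end{proof}

\end{document}
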